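\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\scrA}{\mathscr{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\gmin}{\gamma_{\min}}
\newcommand{\gmax}{\gamma_{\max}}
\newcommand{\jet}{\mathsf{J}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Inf}{Inf}

\title{Estimating the divergence time of two sequences under an unknown
dependent-site evolutionary model}
\author{Claude}
\date{Autonomous unpublished manuscript}

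\begin{document}
\maketitle

\begin{abstract}
Suppose that two DNA sequences $\x$ and $\y$ of length $n$ are related by a
substitution process whose rates at each site depend on $k$ other sites, and
that we know neither the rates nor which sites these are. We ask whether the
$p$-distance can still be corrected for unobserved substitutions. For
stationary, reversible, homogeneous models with bounded rates and a Markov
equilibrium, we show that it can. Repeated regression of $\y$ on $\x$ recovers
the divergence time, measured in substitutions per site, uniformly over all such
models with $k=n^{o(1)}$. This range includes models with superpolynomially many
free rates. The estimator evaluates no likelihood and runs in polynomial time
for each fixed accuracy. The range is sharp: for every $\delta>0$, contexts of
size $n^{\delta}$ make uniformly consistent estimation impossible, even when
the largest and smallest rates are arbitrarily close.
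\end{abstract}

\section{Introduction}

The \textit{divergence time} (or \textit{branch length}) between two sequences
$\x$ and $\y$ of length $n$ is usually reported as the expected number $d$ of
substitutions per site. The observed fraction $\hat p$ of differing sites, the
\textit{$p$-distance}, misses substitutions that were later overwritten. When
sites evolve independently this bias is removed by the formulas of Jukes and
Cantor \cite{JC} and Kimura \cite{Kimura}. The general time-reversible distance
\cite{Lanave,GuLi} goes further and corrects $\hat p$ under every stationary
reversible model with independent, identically distributed sites, without being
given the rates. Real substitution rates, however, depend on neighboring bases
\cite{JP} and on distant sites in structural contact \cite{Robinson}. Under such
\textit{dependent site} models the classical formulas no longer apply, and even
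approximating the likelihood is expensive \cite{MS2}.

Two earlier results locate the divergence time under dependence without
computing a likelihood. Falconnet \cite{Falconnet} obtains asymptotically normal
estimators for a solvable model of CpG influence whose rates are known. Mathews
and Schmidler \cite{MS} show that the posterior distribution lies below a
multiple of $\hat p\log(n)$ when this quantity is small. Their constants involve
the smallest and largest rates, but not the number $k$ of sites in a context or
the way these sites act. This suggests a question that we have not seen asked.
\textit{Can $d$ itself, and not just an upper bound on it, be read from $\x$ and
$\y$ when the dependence is unknown? If so, how large may the contexts be?}

Counting parameters suggests that $k$ can be at most of order $\log(n)$, since a
nucleotide model has about $4^k$ rates. We show that the correct condition is
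$\log(k)=o(\log(n))$. In this range we construct an estimator that is uniformly
consistent over reversible homogeneous models with a Markov equilibrium, at any
bounded divergence time. It is given neither the rates nor the positions of the
context sites. Beyond this range no estimator is uniformly consistent. Work on
learning spin systems from their dynamics \cite{Dutt,GMM} recovers the whole
model, but assumes bounded degree and observes individual updates. Here only the
two endpoints of the path are seen, and the model is never recovered.

Section~\ref{sec:notation} defines the model class and Section~\ref{sec:main}
states the results. The proofs occupy Sections~\ref{sec:proof}
and~\ref{sec:details} and the appendix.

\section{Notation}\label{sec:notation}

Let $\scrA$ be an alphabet of size $a\ge2$ and put $q=a-1$. To avoid edge
effects we index the sites by $\mathbb{Z}_n$. For $\x\in\scrA^n$, let
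$\sigma_i\x$ be the shifted sequence $(\sigma_i\x)_j=x_{i+j}$, and let
$\x^{i,b}$ be $\x$ with $x_i$ replaced by $b$. The rate matrix $\Q$ allows the
jumps $\x\to\x^{i,b}$, $b\ne x_i$, at rates $\gamma_i(b;\x)$, and we set
$\gamma_i(x_i;\x)=0$. Fix $0<\gmin\le\gmax$, $T_0>0$ and an integer $w\ge1$. We
write $\mathcal M_n(k)$ for the set of pairs $(\Q,T)$ with $0<T\le T_0$ that
satisfy the following conditions.
\begin{itemize}
\item[(A1)] \textit{Bounded rates.} $\gmin\le\gamma_i(b;\x)\le\gmax$ for
$b\ne x_i$.
\item[(A2)] \textit{Homogeneity.} $\gamma_i(b;\x)=\gamma_0(b;\sigma_i\x)$, and
$\gamma_0(b;\x)$ depends on $\x$ only through $x_0$ and $\x_K$ for some
$K\subset\mathbb{Z}_n$ with $|K|\le k$.
\item[(A3)] \textit{Reversibility with Markov equilibrium.} $\Q$ is reversible
with respect to its stationary distribution $\pi$. Under $\pi$, the law of $x_i$
given the other sites depends only on those within distance $w$ of $i$.
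\end{itemize}
By detailed balance, the second part of (A3) is automatic for neighbor-dependent
models, meaning those with $K\subset[-w,w]$. It also holds for general
time-reversible models whose exchangeabilities are arbitrary functions of an
arbitrarily large context, since $\pi$ is then a product measure.

We run the chain $\{\x(t)\}$ from $\x(0)\sim\pi$ and observe $\x=\x(0)$ and
$\y=\x(T)$. By reversibility this also covers two descendants of a common
ancestor. The law of the data depends only on $T\Q$, and the quantity to be
estimated is
\[
d=d(\Q,T):=T\,\E_\pi\sum_b\gamma_0(b;\x).
\]
It equals $T$ when the rates are scaled to one expected substitution per site
per unit time.

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ be the inner product and norm of
$L^2(\pi)$. Their empirical versions are
$\langle g,h\rangle_\x:=n^{-1}\sum_ig(\sigma_i\x)h(\sigma_i\x)$ and
$\|g\|_\x^2:=\langle g,g\rangle_\x$. Note that $\pi$ is shift invariant. Put
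\[
A:=-\Q,\qquad P_t:=e^{-tA},\qquad P:=P_T,\qquad f_b(\x):=\ind(x_0=b).
\]
With $\nabla_{i,b}g(\x):=g(\x^{i,b})-g(\x)$, the \textit{influence} of site $i$
on $g$ is $I_i(g):=\sum_b\|\nabla_{i,b}g\|^2$. Reversibility gives
\begin{equation}\label{eq:form}
\langle g,Ag\rangle=\frac12\sum_{i,b}\E_\pi\big[\gamma_i(b;\x)(\nabla_{i,b}g)^2\big]
\in\Big[\frac{\gmin}2\sum_iI_i(g),\ \frac{\gmax}2\sum_iI_i(g)\Big].
\end{equation}
Unless stated otherwise, $C,c>0$ and $\theta\in(0,1)$ depend only on
$a,w,\gmin,\gmax,T_0$ and may change from line to line. In particular they do
not depend on $n$ or $k$. We write $\gamma_*:=\gmax/\gmin$ and assume $n>2w$.

\section{Main Result}\label{sec:main}

Let $\mu_j:=\sum_b\langle f_b,P^jf_b\rangle$ be the probability that a site
carries the same letter at times $0$ and $jT$. Lemma~\ref{lem:series} below
shows that
\begin{equation}\label{eq:series}
d=\sum_{j\ge1}\frac{p_j}{j},\qquad\text{where}\quad
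p_j:=\sum_{l=0}^j(-1)^l\binom jl\mu_l .
\end{equation}
The first term is $p_1=\E\hat p$. The later terms refer to the unobserved times
$2T,3T,\dots$, and we estimate them by reusing the single observed step.

Call an indicator $\ind(\x_S=\z)$, with $S\subset\mathbb{Z}_n$ and
$\z\in\scrA^S$, a \textit{pattern} of size $|S|$. Let $\mathcal F_D$ be the set
of linear combinations of patterns of size at most $D$ whose absolute
coefficients sum to at most $\lfloor n^{1/8}\rfloor$. For each letter $b$, put
$\hat g_{b,0}=f_b$ and choose
\begin{equation}\label{eq:regression}
\hat g_{b,j+1}\in\operatorname*{arg\,min}_{h\in\mathcal F_D}\
\sum_{i}\big(\hat g_{b,j}(\sigma_i\y)-h(\sigma_i\x)\big)^2 .
\end{equation}
The estimator is
\begin{equation}\label{eq:estimator}
\hat d_{J,D}:=\sum_{j=1}^J\frac1j\sum_{l=0}^j(-1)^l\binom jl\hat\mu_l,
\qquad\text{where}\quad
\hat\mu_l:=\sum_b\langle f_b,\hat g_{b,l}\rangle_\x .
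\end{equation}
For fixed $J$ and $D$ it requires $aJ$ convex quadratic programs of polynomial
size.

\begin{theorem}\label{thm:upper}
For every $\epsilon>0$ there exist integers $J,D,n_0$ and a constant $\delta>0$,
depending only on $\epsilon,a,w,\gmin,\gmax,T_0$, such that for all $n\ge n_0$
\[
\sup_{(\Q,T)\in\mathcal M_n(n^\delta)}
\Prob\big(|\hat d_{J,D}-d|>\epsilon\big)\le\epsilon .
\]
\end{theorem}

Theorem~\ref{thm:upper} does not require $\hat p$ to be small or the dependence
to be weak. It applies at every accuracy to contexts of size
$k=\exp(\sqrt{\log(n)})$, for example, although the data then display only a
vanishing fraction of the $a^k$ possible contexts.

\begin{remark}
Under the JC69 model $p_j=\frac34(\frac43p_1)^j$, and \eqref{eq:series} is the
Jukes--Cantor formula $d=-\frac34\log(1-\frac43p_1)$. For independent sites in
general, \eqref{eq:series} is the power series of the matrix logarithm in the
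time-reversible distance \cite{Lanave,GuLi}. The content of
Theorem~\ref{thm:upper} is that the terms remain estimable when the matrix has
size $a^n\times a^n$ and only one transition is observed.
\end{remark}

\begin{remark}
Homogeneity cannot be dropped, even for $k=0$. If site $i$ follows JC69 with
rate $\gamma_i$, and the $\gamma_i$ are i.i.d.\ and not constant, then $(\x,\y)$
has the JC69 law with rate $\bar\gamma$ given by
$e^{-4\bar\gamma T}=\E e^{-4\gamma_iT}$, and $\bar\gamma<\E\gamma_i$. See
\cite{EW} for related non-identifiability on trees.
\end{remark}

The next result shows that $\delta$ must tend to zero with $\epsilon$, whatever
estimator is used.

\begin{theorem}\label{thm:lower}
Let $a=4$, $\gmin<\gmax$, $T\in(0,T_0]$ and $\delta\in(0,1)$, and let
$n\to\infty$ through powers of two. There exist constants $d_0\ne d_1$ and
priors $\eta^0_n,\eta^1_n$ on $\mathcal M_n(n^\delta)$, supported on models with
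this value of $T$ and uniform $\pi$, such that:
\begin{enumerate}
\item[(i)] $d\to d_0$ in probability under $\eta_n^0$, and $d\to d_1$ in
probability under $\eta^1_n$;
\item[(ii)] the total variation distance between the two marginal laws of
$(\x,\y)$ tends to zero.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:threshold}
Let $a=4$, $\gmin<\gmax$ and $k_n\ge1$, and let $n\to\infty$ through powers of
two. There exist estimators $\hat d_n$ with $\hat d_n-d\to0$ in probability,
uniformly over $\mathcal M_n(k_n)$, if and only if $\log(k_n)/\log(n)\to0$. In
that case, for any priors on $\mathcal M_n(k_n)$ and any $\epsilon>0$, the
posterior satisfies $\eta(|d-\hat d_n|>\epsilon\mid\x,\y)\to0$ in probability
under the marginal law of the data.
\end{corollary}

\begin{proof}
If $k_n=n^{o(1)}$, apply Theorem~\ref{thm:upper} with $\epsilon=\epsilon_n\to0$
slowly enough. The expected posterior probability of
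$\{|d-\hat d_n|>\epsilon\}$ is the prior average of the error probability, so it
also tends to zero. Otherwise $k_n\ge n^\delta$ along a subsequence for some
$\delta\in(0,1)$. Along it, Theorem~\ref{thm:lower} shows that every estimator
errs by at least $|d_0-d_1|/3$ with probability at least $1/2-o(1)$ under one of
the two priors.
\end{proof}

\begin{remark}
We have not sought a rate of convergence, and our constants are too large to
guide practice. The contexts in Theorem~\ref{thm:lower} are evenly spaced around
the sequence, which is why $n$ needs a suitable divisor. We do not know whether
the threshold is the same for contiguous contexts. Unlike \cite{Falconnet,MS} we
need reversibility, and unlike \cite{MS} we assume that the data come from the
model.
\end{remark}

\section{Proof of Theorem~\ref{thm:upper}}\label{sec:proof}

\subsection{Overview}

We must show that the series \eqref{eq:series} converges uniformly over the
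model class and that each of its terms can be estimated. The first statement
needs only the spectral theorem.

\begin{lemma}\label{lem:series}
For all $J\ge2$ we have $0\le d-\sum_{j\le J}p_j/j\le C/\log(J)$.
\end{lemma}

\begin{proof}
Let $\nu$ be the sum over $b$ of the spectral measures of $TA$ at $f_b$. It is a
probability measure on $[0,\infty)$, and
$p_j=\int(1-e^{-\lambda})^j\,d\nu$. A substitution at site $0$ changes exactly
two of the $f_b$, so \eqref{eq:form} gives $d=\int\lambda\,d\nu$. Since
$|Af_b|\le q\gmax$, we also have $\int\lambda^2d\nu\le C$. The function
$\lambda-\sum_{j\le J}(1-e^{-\lambda})^j/j$ vanishes at $0$ and has derivative
$(1-e^{-\lambda})^J$. It therefore lies between $0$ and
$\lambda(1-e^{-\lambda})^J$. The latter is at most $\lambda e^{-\sqrt J}$ for
$\lambda\le\frac12\log(J)$, and at most $2\lambda^2/\log(J)$ otherwise.
\end{proof}

The second statement is the following.

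\begin{theorem}\label{thm:moments}
For every $J\ge1$ and $\epsilon'>0$ there exist $D$, $n_0$ and $\delta>0$ such
that for $n\ge n_0$ and all $(\Q,T)\in\mathcal M_n(n^\delta)$,
\[
\Prob\Big(\max_{j\le J}|\hat\mu_j-\mu_j|>\epsilon'\Big)\le\epsilon' .
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Choose $J$ so that the bound in Lemma~\ref{lem:series} is at most $\epsilon/2$.
The absolute coefficients of the $\hat\mu_l$ in \eqref{eq:estimator} sum to at
most $2^{J+1}$. Now apply Theorem~\ref{thm:moments} with
$\epsilon'=2^{-J-2}\epsilon$.
\end{proof}

\section{Supporting Details}\label{sec:details}

Theorem~\ref{thm:moments} rests on the fact that $P_tf_b$ is much simpler than
the rates. Since $\langle P_tf_b,AP_tf_b\rangle$ decreases in $t$,
\eqref{eq:form} gives
\begin{equation}\label{eq:total}
\sum_iI_i(P_tf_b)\le C\qquad\text{for all }t\ge0,
\end{equation}
whatever the value of $k$. We show that nearly all of this influence is carried
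by $(k+1)^{O(1)}$ sites (Lemma~\ref{lem:local}). We deduce that $P_tf_b$ is
close to a combination of $(k+1)^{O(1)}$ patterns of bounded size
(Lemma~\ref{lem:sparse}), and then that \eqref{eq:regression} finds such a
combination.

Approximating a transition operator by regressing one snapshot on another is the
idea of extended dynamic mode decomposition \cite{WKR}. Learning through
low-degree approximation goes back to \cite{LMN}, and our treatment of the
$\ell^1$ constraint follows \cite{GR}.

\subsection{Coupling Construction for the Stationary Distribution}
\label{sec:coding}

Label the sites $1,\dots,n$ and let $W=\{1,\dots,w\}$. By detailed balance and
(A3), the ratio $\phi_{i,b}(\x):=\pi(\x^{i,b})/\pi(\x)$ lies in
$[1/\gamma_*,\gamma_*]$ and depends only on the sites within distance $w$ of
$i$. Hence each letter has probability at least $c_0:=1/(a\gamma_*)$ at each
site, conditionally on any set of other sites.

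Fix $V\supset W$ and condition on $\x_V$. Since $\pi$ is positive, it has the
global Markov property by the Hammersley--Clifford theorem. Thus, for
$j\notin V$, the law of $x_j$ given $\x_V$ and $x_1,\dots,x_{j-1}$ depends only
on $\x_V$ and $x_{j-w},\dots,x_{j-1}$. We generate the letters from left to
right using independent uniform variables $\xi_j\in[0,1]$. At site $j\notin V$
we partition $[0,1]$ into one cell per letter, according to this conditional
law, and let $x_j$ be the letter whose cell contains $\xi_j$. We arrange that
the cell of $b$ always contains $B_b$, where the $B_b$ are fixed disjoint
intervals of length $c_0$.

Call $j$ \textit{forced} if $j\in V$ or $\xi_j\in\bigcup_bB_b$. Consider two
runs with the same $\x_V$ that share the variables $\xi_j$, $j>l$. They agree
from the first stretch of $w$ consecutive forced sites after $l$ onward. The
probability that there is no such stretch among the next $s$ sites is at most
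\begin{equation}\label{eq:doeblin}
(1-c_0^w)^{\lfloor s/w\rfloor}\le C\theta^s .
\end{equation}
We record two consequences. The first is a standard kind of concentration bound
(cf.\ \cite{KR}), and the second is a form of the sweeping-out inequality of
\cite{SZ}.

\begin{lemma}\label{lem:conc}
Let $\psi:\scrA^n\to[0,1]$ depend on at most $D$ sites, and let $\x\sim\pi$.
Then
\[
\Prob\Big(\Big|\frac1n\sum_i\psi(\sigma_i\x)-\E_\pi\psi\Big|>t\Big)
\le Ce^{-cnt^2/D^2}.
\]
\end{lemma}

\begin{proof}
Changing one letter changes the average $\Phi$ by at most $D/n$. Condition on
$\x_W=\z$. By \eqref{eq:doeblin}, changing one $\xi_j$ changes at most $C$
letters in expectation, so the Doob martingale of $\Phi$ has increments at most
$CD/n$. Azuma's inequality gives the stated bound around the conditional mean
$\bar\Phi_\z$.

For two values $\z,\z'$, the conditional laws of $\x_{W^c}$ have density ratio
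at most $\gamma_*^{2w}$. For large $C$, the events
$|\Phi(\z,\x_{W^c})-\bar\Phi_\z|\le CD/\sqrt n$ and
$|\Phi(\z',\x_{W^c})-\bar\Phi_{\z'}|\le CD/\sqrt n$ therefore both have
probability above $1/2$ under either law, and so they intersect. Hence all the
conditional means are within $CD/\sqrt n$ of each other, and so of
$\E_\pi\psi$. The lemma follows after adjusting the constants.
\end{proof}

Let $\E_V$, $\Cov_V$ and $\Var_V$ denote conditional moments given $\x_V$ under
$\pi$. Define $\langle g,h\rangle_*:=\langle g,(1+A)h\rangle$, with norm
$\|\cdot\|_*$.

\begin{lemma}\label{lem:sweep}
For all $V\supset W$ and all $g$, we have $\|\E_Vg\|_*\le C\|g\|_*$.
\end{lemma}

\begin{proof}
Sites outside $V$ have no influence on $\E_Vg$. For $i\in V$ we have
$(\E_Vg)(\x^{i,b})=\E_V[\phi_{i,b}(g+\nabla_{i,b}g)](\x)/\E_V\phi_{i,b}(\x)$,
and so
\begin{equation}\label{eq:sweep}
\nabla_{i,b}\E_Vg=
\frac{\E_V[\phi_{i,b}\nabla_{i,b}g]+\Cov_V(\phi_{i,b},g)}{\E_V\phi_{i,b}} .
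\end{equation}
Fix $b$ and consider the indices $i\in V$ with $w<i\le n-w$. By
\eqref{eq:doeblin}, $|\Cov_V(\phi_{i,b},\phi_{j,b})|\le C\theta^{|i-j|}$, so
this covariance matrix has operator norm at most $C$. With
$v_i=\Cov_V(\phi_{i,b},g)$ we get
\[
|v|^2=\Cov_V\Big(\sum_iv_i\phi_{i,b},\,g\Big)\le C|v|\,(\Var_Vg)^{1/2},
\]
that is, $\sum_iv_i^2\le C\Var_Vg$. At most $2w$ indices remain, and each
contributes at most $\gamma_*^2\Var_Vg$. Squaring \eqref{eq:sweep}, summing and
taking expectations gives $\sum_iI_i(\E_Vg)\le C\sum_iI_i(g)+C\|g\|^2$. Now use
\eqref{eq:form} and $\|\E_Vg\|\le\|g\|$.
\end{proof}

\subsection{Bounding the Number of Relevant Sites Using Projections}

Tracing the dependencies of a site backward in time gives a set whose size can
grow exponentially in $kt$, which is too large for our purpose. We use instead
the contraction argument from adaptive Galerkin methods \cite{CDD}, which here
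yields a rate that does not depend on $k$.

\begin{lemma}\label{lem:local}
For all $\zeta,t_1>0$ there is an integer $R\ge1$, not depending on $n$ or $k$,
with the following property. For each model in $\mathcal M_n(k)$ there is a
nonempty set $U$ with $|U|\le(w+1)(k+1)^R$ and
\[
\sum_{i\notin U}I_i(P_tf_b)\le\zeta^2
\qquad\text{for all }t\in[0,t_1]\text{ and }b\in\scrA .
\]
\end{lemma}

\begin{proof}
Let $U_0=W\cup\{0\}$ and $U_{r+1}=U_r+(K\cup\{0\})$, so that
$|U_r|\le(w+1)(k+1)^r$. Let $H_r$ be the space of functions of $\x_{U_r}$. Then
$f_b\in H_0$ and $AH_r\subset H_{r+1}$. The resolvent $\mathcal R=(1+A)^{-1}$ is
a contraction for $\|\cdot\|_*$.

Let $h\in H_r$ and $g=\mathcal Rh$. For $s\ge r$, let $g_s$ be the
$*$-orthogonal projection of $g$ on $H_s$, and put $e=g-g_s$. The residual
$(1+A)e=h-(1+A)g_s$ lies in $H_{s+1}$. Therefore
\[
\|e\|_*^2=\langle(1+A)e,\E_{U_{s+1}}e\rangle
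=\langle g_{s+1}-g_s,\E_{U_{s+1}}e\rangle_*
\le C\|g_{s+1}-g_s\|_*\|e\|_*
\]
by Lemma~\ref{lem:sweep}. Pythagoras' theorem now gives
$\|g-g_{s+1}\|_*\le\theta\|g-g_s\|_*$, and hence
$\|g-g_{r+s}\|_*\le\theta^s\|h\|_*$ for every $s\ge0$. Put $h_0=f_b$ and let
$h_{j+1}$ be the $*$-orthogonal projection of $\mathcal Rh_j$ on $H_{(j+1)s}$.
By induction,
\begin{equation}\label{eq:resolvent}
h_j\in H_{js},\qquad \|h_j\|_*\le\|f_b\|_*\le C,\qquad
\|\mathcal R^jf_b-h_j\|_*\le Cj\theta^s .
\end{equation}

Next, $P_t=\varphi_t(\mathcal R)$ with $\varphi_t(z)=e^{-t(1-z)/z}\in[0,1]$. Fix
$z_0\in(0,1)$. The functions $\varphi_t(\max(z,z_0))$, $t\le t_1$, have a common
Lipschitz constant on $[0,1]$. Their Bernstein polynomials $\beta_t$ of some
degree $N=N(z_0,t_1)$ therefore approximate them to within $\sqrt{z_0}$, and
have absolute coefficients summing to at most $3^N$. It follows that
$z|\varphi_t(z)-\beta_t(z)|^2\le4z_0$ on $(0,1]$. By the spectral theorem,
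\[
\|P_tf_b-\beta_t(\mathcal R)f_b\|_*^2\le4z_0\|(1+A)f_b\|^2\le Cz_0 .
\]
Together with \eqref{eq:resolvent}, this gives $h\in H_{Ns}$ with
$\|P_tf_b-h\|_*\le C\sqrt{z_0}+CN3^N\theta^s$. For $i\notin U_{Ns}$ we have
$I_i(P_tf_b)=I_i(P_tf_b-h)$. By \eqref{eq:form}, the lemma holds with $R=Ns$ and
$U=U_R$ if we choose first $z_0$ small and then $s$ large.
\end{proof}

\subsection{Bounding the Pattern Size Using Influences}

We use the Efron--Stein decomposition (\cite{OD}, Chapter~8). A function
$G\in[0,1]$ of independent variables $\xi_j$ is an orthogonal sum $\sum_SG_S$,
where $G_S$ depends only on $\xi_S$ and $|G_S|\le2^{|S|}$. If $\xi'$ is $\xi$
with $\xi_i$ resampled, then
\[
\Inf_i:=\tfrac12\E(G(\xi)-G(\xi'))^2=\sum_{S\ni i}\E G_S^2 .
\]
We carry this over to $\pi$ through the construction of
Section~\ref{sec:coding}. Transferring low-degree approximations through a
sampler is an idea also used in \cite{CGMV}.

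\begin{lemma}\label{lem:sparse}
Let $g:\scrA^n\to[0,1]$, let $U$ be nonempty and let $L\ge1$ be an integer.
There is a linear combination $h$ of patterns of size at most $w+(w+1)L$ such
that
\[
\|g-h\|^2\le\frac CL\sum_iI_i(g)+C\sum_{i\notin U}I_i(g).
\]
Its absolute coefficients sum to at most $C_L|U|^L$, where $C_L$ depends only on
$L,a,w$.
\end{lemma}

\begin{proof}
Draw $\x_W$ from $\pi$ and generate the rest of $\x$ as in
Section~\ref{sec:coding} with $V=W$. Let $\x'$ be the result of resampling
$\xi_i$, where $i>w$. Define the hybrids $\z^j=(\x'_{\le j},\x_{>j})$, so that
$\z^{i-1}=\x$ and $\z^n=\x'$. We claim that for $j\ge i$ and $\bv\in\scrA^n$,
\begin{equation}\label{eq:hybrid}
\Prob(\z^j=\bv,\ x_j\ne x'_j)\le C\theta^{j-i}\pi(\bv).
\end{equation}
If $x_j\ne x_j'$, there are no $w$ consecutive forced sites in $(i,j]$. Given
$\x'_{\le j}=\bv_{\le j}$, the variables $\xi_{i+1},\dots,\xi_j$ are independent
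and uniform on their cells, so each site is forced with probability at least
$c_0$. Hence
$\Prob(\x'_{\le j}=\bv_{\le j},\,x_j\ne x'_j)\le C\theta^{j-i}\pi(\bv_{\le j})$.
Given everything generated up to site $j$, the probability that
$\x_{>j}=\bv_{>j}$ is a product of one-letter transition probabilities. All but
the first $w$ of these agree with the factors of $\pi(\bv_{>j}\mid\bv_{\le j})$,
so the product is at most $c_0^{-w}\pi(\bv_{>j}\mid\bv_{\le j})$. This proves
\eqref{eq:hybrid}.

The sequences $\z^{j-1}$ and $\z^j$ differ at most at site $j$, and only if
$x_j\ne x'_j$. Thus $\E(g(\z^j)-g(\z^{j-1}))^2\le C\theta^{j-i}I_j(g)$. The
Minkowski and Cauchy--Schwarz inequalities give
\begin{equation}\label{eq:inf}
\Inf_i=\tfrac12\E(g(\x')-g(\x))^2\le C\sum_{j\ge i}\theta^{(j-i)/2}I_j(g).
\end{equation}

Decompose $G=g(\x)$ as a function of $\xi$, conditionally on $\x_W$. Let $U^+$
be the set of sites within distance $L$ of $U$, and let $\tilde G$ be the sum of
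the $G_S$ with $S\subset U^+$ and $|S|\le L$. By \eqref{eq:inf},
\[
\E(G-\tilde G)^2\le\frac1L\sum_i\Inf_i+\sum_{i\notin U^+}\Inf_i
\le C\Big(\frac1L+\theta^{L/2}\Big)\sum_jI_j(g)+C\sum_{j\notin U}I_j(g).
\]
By Jensen's inequality, $h:=\E[\tilde G\mid\x]$ satisfies the required bound.
Given $\x$, the $\xi_j$ are independent, and the law of $\xi_j$ depends only on
$\x_W$ and $x_{j-w},\dots,x_j$. So each $\E[G_S\mid\x]$ is a function of at most
$w+(w+1)L$ letters, bounded by $2^L$. There are at most $((2L+2)|U|)^L$ sets
$S$.
\end{proof}

\subsection{Martingale Bound for the Regression Noise}

The responses in \eqref{eq:regression} are dependent. We split their noise into
a part that concentrates and a part that is small in mean square.

\begin{lemma}\label{lem:noise}
Let $U$ be given by Lemma~\ref{lem:local} with $t_1=JT_0$, and let $g=P^jf_b$
with $j<J$. Then $g(\sigma_i\y)=Pg(\sigma_i\x)+M_i+M_i'$, where
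$\E(M_i')^2\le C\zeta^2$ and, for every pattern $\psi$ and $t\in(0,1]$,
\[
\Prob\Big(\Big|\frac1n\sum_i\psi(\sigma_i\x)M_i\Big|>t\Big)
\le2e^{-cnt^2/|U|^2}.
\]
\end{lemma}

\begin{proof}
Let $\tilde N_{l,b'}$ be the compensated counting process of substitutions to
$b'$ at site $l$. Since $\Q$ commutes with shifts,
$s\mapsto P_{T-s}g(\sigma_i\x(s))$ is a martingale, and
\[
g(\sigma_i\y)-Pg(\sigma_i\x)=\sum_{l,b'}\int_0^T
(\nabla_{l,b'}P_{T-s}g)(\sigma_i\x(s-))\,d\tilde N_{i+l,b'}(s).
\]
Let $M_i$ collect the terms with $l\in U$, and $M_i'$ the others. By
stationarity and the isometry for these integrals,
$\E(M_i')^2\le\gmax\int_0^T\sum_{l\notin U}I_l(P_sg)\,ds\le C\zeta^2$.

The weights $\psi(\sigma_i\x)$ are known at time $0$. Hence
$Z=\sum_i\psi(\sigma_i\x)M_i$ is the final value of a compensated jump
martingale with jumps at most $|U|$ and total intensity at most $nq\gmax$. Its
exponential supermartingale gives
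$\E e^{\lambda Z}\le\exp(Cn\lambda^2|U|^2)$ for $|\lambda||U|\le1$, where we may
take $C\ge1$. Apply Markov's inequality with $\lambda=\pm t/(2C|U|^2)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:moments}}

\begin{proof}
Fix $\zeta\in(0,1)$ and take $R$ and $U$ from Lemma~\ref{lem:local} with
$t_1=JT_0$. Put
\[
L=\lceil\zeta^{-2}\rceil,\qquad D=w+(w+1)L,\qquad\delta=1/(10RL),
\]
so that $|U|\le|U|^L=O(n^{1/10})$. All estimates below are uniform over
$\mathcal M_n(n^\delta)$. Fix $b$ and write $g_j=P^jf_b$ and
$\hat g_j=\hat g_{b,j}$. By \eqref{eq:total} and Lemma~\ref{lem:sparse}, for
large $n$ there are nonrandom $h_0=f_b,h_1,\dots,h_J\in\mathcal F_D$ with
$\|g_j-h_j\|\le C\zeta$.

Let $\mathcal G$ be the event that each of
\[
|\langle\psi,\psi'\rangle_\x-\langle\psi,\psi'\rangle|,\qquad
|\langle\psi,\psi'\rangle_\y-\langle\psi,\psi'\rangle|,\qquad
\Big|\frac1n\sum_i\psi(\sigma_i\x)M_i\Big|
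\]
is at most $n^{-1/3}$, for all patterns $\psi,\psi'$ of size at most $D$ and all
choices of $b$ and $j<J$ in Lemma~\ref{lem:noise}. There are polynomially many
conditions, so Lemmas~\ref{lem:conc} and~\ref{lem:noise} give
$\Prob(\mathcal G)\to1$. On $\mathcal G$, all $h,h'\in\mathcal F_D$ satisfy
\begin{equation}\label{eq:uniform}
\|h-h'\|_\y^2\le\|h-h'\|_\x^2+8n^{-1/12},\qquad
\Big|\frac1n\sum_i(h-h')(\sigma_i\x)M_i\Big|\le2n^{-1/12}.
\end{equation}

Let $e_j=\|\hat g_j-h_j\|_\x$, so $e_0=0$. By Lemma~\ref{lem:noise}, the
responses at step $j+1$ are
\[
\hat g_j(\sigma_i\y)=h_{j+1}(\sigma_i\x)+M_i+(\hat g_j-h_j)(\sigma_i\y)+r_i,
\]
where $r_i=(h_j-g_j)(\sigma_i\y)+M_i'+(g_{j+1}-h_{j+1})(\sigma_i\x)$. The
variable $Z_j=(n^{-1}\sum_ir_i^2)^{1/2}$ satisfies $\E Z_j\le C\zeta$. Since
$\mathcal F_D$ is convex and contains $h_{j+1}$, the first-order condition for
\eqref{eq:regression} gives, on $\mathcal G$,
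\begin{align*}
e_{j+1}^2&\le\frac1n\sum_i\big(\hat g_j(\sigma_i\y)-h_{j+1}(\sigma_i\x)\big)
(\hat g_{j+1}-h_{j+1})(\sigma_i\x)\\
&\le2n^{-1/12}+e_{j+1}\big(\|\hat g_j-h_j\|_\y+Z_j\big).
\end{align*}
With \eqref{eq:uniform} this yields $e_{j+1}\le e_j+Z_j+5n^{-1/24}$. On
$\mathcal G$ we also have
\[
|\langle f_b,\hat g_j\rangle_\x-\langle f_b,g_j\rangle|
\le e_j+n^{1/8-1/3}+C\zeta .
\]
Summing over $b$ gives
$\E[\ind_{\mathcal G}\max_{j\le J}|\hat\mu_j-\mu_j|]\le CJ\zeta+o(1)$. Choose
$\zeta$ with $CJ\zeta\le(\epsilon')^2/2$ and apply Markov's inequality.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

We let the transition rate be a random high-degree function of the context. Such
a rate cannot be told apart from a hidden fluctuating rate, like that of a
covarion model \cite{TS}. The fluctuations still leave traces in the data,
because they are driven by substitutions that are partly visible. We show that
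only finitely many of these traces can be detected, and that they can all be
held fixed while $d$ moves. Matching finitely many moments of two priors is a
classical route to lower bounds \cite{LNS}.

\medskip\noindent\textit{The models.}
Write each nucleotide as $(u,v)\in\{\pm1\}^2$, where $u$ separates purines from
pyrimidines. Let $\beta=(\gmin+\gmax)/2$ and $\kappa=(\gmax-\gmin)/2$. Let $m$
be the largest power of two not exceeding $n^\delta$, so that
$n\le(2m)^{1/\delta}$. Call the cosets of $(n/m)\mathbb{Z}_n$ \textit{blocks},
and put $\bu^{(i)}=(u_{i+jn/m})_{0\le j<m}$. Each of the two transversions at a
site, which flip $u$, has rate $\beta$. The transition at site $i$, which flips
only $v_i$, has rate $\Gamma(\bu^{(i)})$, where
\[
\Gamma(\bu)=\alpha+\sum_{l=1}^N\sqrt{\epsilon_l}\,\sin(\omega_lG_l(\bu)).
\]
Here the $G_l$ are independent centered Gaussian fields on $\{\pm1\}^m$ with
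covariance $(\bu\cdot\bu'/m)^{L_l}$, as in the $p$-spin model \cite{Derrida}.

A \textit{design} is a finite list of pairs $(L_l,\omega_l)$, with integers
$L_l\ge L_*:=\lceil9/\delta\rceil$ and $\omega_l\in(0,1]$. The parameter
$\vartheta=(\alpha,\epsilon_1,\dots,\epsilon_N)$ is \textit{admissible} if all
$\epsilon_l>0$ and $|\alpha-\beta|+\sum_l\sqrt{\epsilon_l}<\kappa$. This is an
open condition, and it implies (A1). The matrix $\Q$ is symmetric, so $\pi$ is
uniform. A design and an admissible $\vartheta$ thus define a prior on
$\mathcal M_n(m-1)$. Neither will depend on $n$, and from here on constants may
depend on both.

Standard normal variables with correlation $z$ satisfy
$\E\sin(\omega Z)\sin(\omega Z')=e^{-\omega^2}\sinh(\omega^2z)$. The average of
$\Gamma$ over $\{\pm1\}^m$ therefore has mean $\alpha$ and variance tending to
zero, and
\begin{equation}\label{eq:dlimit}
d\to T(2\beta+\alpha)\quad\text{in probability under the prior.}
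\end{equation}

\medskip\noindent\textit{The data.}
Let the \textit{type} $\tau_i$ record whether the number of transversions at
site $i$ is zero, odd, or even and positive. Let $\chi_i=v_i(0)v_i(T)$. The data
are a function of $(\x,\tau,\chi)$. Given $\x$, $\Gamma$ and the paths
$u_i(\cdot)$, the signs $\chi_i$ are independent. Their means are
$\exp(-2\int_0^T\Gamma(\bu^{(i)}(t))dt)$ at sites of type zero, and $0$
elsewhere.

The \textit{overlap} $\rho(s,t)=\bu^{(i)}(s)\cdot\bu^{(i)}(t)/m$ is the same for
all sites $i$ of a block and depends only on the transversion times in that
block. Its mean is $\bar\rho(s,t)=e^{-4\beta|s-t|}$. Averaging
$\exp(-2\int\Gamma)$ over the Gaussian fields, by expanding the exponential and
the sines, gives
\begin{equation}\label{eq:F}
F_\vartheta(\rho)=e^{-2\alpha T}\prod_{l=1}^N\sum_{r\ge0}
\frac{(-\epsilon_l)^r}{(2r)!}\sum_{\varsigma\in\{\pm1\}^{2r}}
\Big(\prod_j\varsigma_j\Big)\int_{[0,T]^{2r}}
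e^{-\omega_l^2\left(r+\sum_{j<j'}\varsigma_j\varsigma_{j'}
\rho(t_j,t_{j'})^{L_l}\right)}dt .
\end{equation}
For admissible $\vartheta$ we have $0<F_\vartheta(\rho)\le e^{-2\gmin T}$. The
same holds at $\bar\rho$, whose powers are Ornstein--Uhlenbeck covariances.

In the \textit{block experiment}, $\x$ and the paths $u_i(\cdot)$ are generated
as before. The $\chi_i$ are then drawn independently, with mean
$F_\vartheta(\rho)$ at sites of type zero and mean $0$ elsewhere, where $\rho$
is the overlap of the block containing $i$. In this experiment the restrictions
of $(\tau,\chi)$ to the blocks are i.i.d.\ and independent of $\x$.

\begin{lemma}\label{lem:decouple}
The total variation distance between the law of $(\x,\tau,\chi)$ under the prior
and its law in the block experiment tends to zero.
\end{lemma}

\begin{proof}
Condition on the transversion times. For $i\ne i'$ and fixed $s,t$, the quantity
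$\bu^{(i)}(s)\cdot\bu^{(i')}(t)/m$ has mean zero. It depends on at most $2m$
independent initial signs, each of which can change it by at most $4/m$. By
McDiarmid's inequality its absolute value exceeds $m^{-1/4}$ with probability at
most $2e^{-\sqrt m/16}$. The paths are constant between transversions, so a
union bound over $i,i',s,t$ has an expected number $O(n^4)$ of terms. With
probability $1-o(1)$, all these quantities are therefore at most $m^{-1/4}$ in
absolute value.

Fix $\x$ and paths with this property. Let $X_i$ be the finite Gaussian vector
listing $G_l(\bu^{(i)}(t))$ for each $l$ and each interval between
transversions. The probability of $\chi$ is $\E\Phi_\chi(X)$, where
$\Phi_\chi(X)=\prod_i\varphi_{i,\chi_i}(X_i)$. Here $\varphi_{i,\pm}\ge0$,
$\varphi_{i,+}+\varphi_{i,-}=1$, and the gradient of $\varphi_{i,\pm}$ has
$\ell^1$ norm at most $\kappa T$. The block experiment replaces $X$ by a vector
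$X'$ whose parts $X'_i$ have the same laws but are independent.

Take $X$ and $X'$ independent, with covariances $\Sigma$ and $\Sigma'$. The
Gaussian interpolation formula (\cite{Vershynin}, Section~7.2) states that
\[
\E\Phi_\chi(X)-\E\Phi_\chi(X')=\frac12\int_0^1\sum_{p,p'}
(\Sigma-\Sigma')_{pp'}\,
\E\,\partial_p\partial_{p'}\Phi_\chi\big(\sqrt s\,X+\sqrt{1-s}\,X'\big)\,ds .
\]
The entries of $\Sigma-\Sigma'$ vanish within a site and are at most
$m^{-L_*/4}$ in absolute value between sites. When absolute values are summed
over $\chi$, the undifferentiated factors sum to one. The total is at most
$2(\kappa T)^2n^2m^{-L_*/4}=o(1)$.
\end{proof}

\noindent\textit{Taylor coefficients.}
Every kernel on the segment from $\bar\rho$ to $\rho$ is positive semidefinite
with unit diagonal. By the Schur product theorem, the exponents in \eqref{eq:F}
are nonpositive along this segment. The $p$th derivative of the $r$th integrand
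with respect to $\rho$ therefore has norm $O((1+r)^{2p})$ there, with kernels
measured in the supremum norm. Thanks to the factor $1/(2r)!$ we may
differentiate term by term. For every $\ell$ we obtain, with
$\Delta=\rho-\bar\rho$,
\begin{equation}\label{eq:taylor}
F_\vartheta(\rho)=\sum_{r=0}^{\ell}F_r[\Delta,\dots,\Delta]
+O(\|\Delta\|_\infty^{\ell+1}).
\end{equation}
Here $F_r$ is a bounded symmetric $r$-linear form on the bounded measurable
functions on $[0,T]^2$.

Let $\mathcal B_\ell$ be the Banach space of such tuples $(F_0,\dots,F_\ell)$,
multiplied as polynomials modulo degree $\ell+1$. Write
$\jet(\vartheta)\in\mathcal B_\ell$ for the tuple obtained from \eqref{eq:F}.
The same bounds show that $\jet$ is given by a power series converging for all
$\vartheta\in\mathbb{R}^{N+1}$. It does not depend on $m$.

The next lemma, proved in the appendix, says that the law of a block depends on
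only finitely many functions of $\jet(\vartheta)$, up to any prescribed
polynomial error.

\begin{lemma}\label{lem:finite}
For every integer $M\ge1$ there exist $\ell$, $p$ and a continuous polynomial
map $\mathcal S:\mathcal B_\ell\to\mathbb{R}^p$ with the following property. For
any design and any admissible $\vartheta,\vartheta'$ with
$\mathcal S(\jet(\vartheta))=\mathcal S(\jet(\vartheta'))$, the two laws of
$(\tau,\chi)$ on one block of the block experiment are at total variation
distance $O(m^{-M})$.
\end{lemma}

No finite list of this kind can determine $\alpha$.

\begin{lemma}\label{lem:rank}
For every $C^1$ map $\mathcal S:\mathcal B_\ell\to\mathbb{R}^p$ there exist a
design and admissible $\vartheta,\vartheta'$ with
$\mathcal S(\jet(\vartheta))=\mathcal S(\jet(\vartheta'))$ and
$\alpha\ne\alpha'$.
\end{lemma}

\begin{proof}
Among all designs and admissible parameters, choose one at which the derivative
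of $\mathcal S\circ\jet$ has the largest rank $r_*\le p$. Call the parameter
$\vartheta_*$ and put $\jet_*=\jet(\vartheta_*)$. For
$h\in C^\ell[e^{-4\beta T},1]$, let $\mathsf j(h)\in\mathcal B_\ell$ have $r$th
component
\[
(\Delta_1,\dots,\Delta_r)\mapsto\frac1{r!}\iint_{[0,T]^2}
h^{(r)}(\bar\rho)\,\Delta_1\cdots\Delta_r .
\]
This is the Taylor expansion of $\iint h(\rho)$ at $\bar\rho$. The linear map
$\mathcal L(h):=\mathcal S'(\jet_*)[\jet_*\,\mathsf j(h)]$ is continuous from
$C^\ell[e^{-4\beta T},1]$ to $\mathbb{R}^p$.

By \eqref{eq:F}, the derivative of $\mathcal S\circ\jet$ in $\alpha$ at
$\vartheta_*$ is $-\mathcal L(2/T)$, where $2/T$ denotes a constant function.
Now append a pair $(L,\omega)$ to the design. Again by \eqref{eq:F}, the
derivative in the new coordinate $\epsilon$ at $\epsilon=0$ is
$\mathcal L(h_{L,\omega})$, where
\[
h_{L,\omega}(z)=2e^{-\omega^2}\sinh(\omega^2z^L).
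\]
As $\omega\to0$, $h_{L,\omega}/(2\omega^2)\to z^L$ in $C^\ell$. The interval
$[e^{-4\beta T},1]$ avoids zero, so the monomials $z^L$ with $L\ge L_*$ span a
dense subspace of $C^\ell$. Hence so do the $h_{L,\omega}$. A continuous linear
map into $\mathbb{R}^p$ has the same range on a dense subspace as on the whole
space. We can therefore write $\mathcal L(2/T)$ as a finite sum
$\sum_e\lambda_e\mathcal L(h_{L_e,\omega_e})$.

Append the pairs $(L_e,\omega_e)$ to the design. At the point $(\vartheta_*,0)$,
the vector $\partial_\alpha+\sum_e\lambda_e\partial_{\epsilon_e}$ lies in the
kernel of the derivative of $\mathcal S\circ\jet$. This point is a limit of
admissible points. Since rank is lower semicontinuous and $r_*$ is maximal, the
rank equals $r_*$ at this point and at all admissible points near it.

The kernel varies continuously among matrices of equal rank. So at some nearby
admissible $\vartheta$ the kernel still contains a vector with nonzero $\alpha$
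coordinate. By the constant rank theorem, the level set of $\mathcal S\circ\jet$
through $\vartheta$ is locally a manifold whose tangent space is that kernel.
Thus $\alpha$ is not constant on it.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix $M>1/\delta$. Take $\mathcal S$ from Lemma~\ref{lem:finite} and then
$\vartheta,\vartheta'$ from Lemma~\ref{lem:rank}. Let $\eta_n^0,\eta_n^1$ be the
corresponding priors. Statement (i) is \eqref{eq:dlimit}. The two block
experiments are at total variation distance $O(nm^{-M})=o(1)$, so
Lemma~\ref{lem:decouple} gives (ii).
\end{proof}

\section*{Data Availability}
No data were used.

\appendix

\section{Proof of Lemma~\ref{lem:finite}}

The argument is an expansion of Edgeworth type for a symmetric function
(cf.\ \cite{GNU}), in which we need only track which moments occur. Number the
sites of a block $1,\dots,m$ and put $Y_j(s,t)=u_j(s)u_j(t)-\bar\rho(s,t)$. Then
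$\|Y_j\|_\infty\le2$ and $\Delta=m^{-1}\sum_jY_j$. Given $\tau$, the $Y_j$ are
independent, and the law of $Y_j$ depends only on $\tau_j$.

The coordinates of $\mathcal S(F_0,\dots,F_\ell)$ are $F_0$ and all the numbers
\begin{equation}\label{eq:stats}
\E\Big[\prod_eF_{r_e}[Y_{j_{e,1}},\dots,Y_{j_{e,r_e}}]\ \Big|\
\tau_1,\dots,\tau_\ell\Big],
\end{equation}
where $r_e\ge1$, $\sum_er_e\le\ell$, the indices range over $\{1,\dots,\ell\}$
with repetition allowed, and the types are arbitrary. This is a finite list of
continuous polynomials on $\mathcal B_\ell$. It depends on neither $m$ nor the
design. We take
\[
\ell_1=4M+4,\qquad\ell_2=3(\ell_1+M+2),\qquad\ell=\ell_1^3+\ell_2 .
\]

\begin{proof}[Proof of Lemma~\ref{lem:finite}]
\textit{Typical types.} Let $\mathcal G=\{\|\Delta\|_\infty\le m^{-0.4}\}$.
Divide $[0,T]$ into $m$ equal intervals. By Hoeffding's inequality,
$|\Delta|>m^{-0.4}/2$ at a given pair of grid points with probability at most
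$2e^{-m^{0.2}/8}$. The number of transversions in the block during one interval
is Poisson with mean $2\beta T$, and exceeds $\sqrt m$ with probability
$O(e^{-\sqrt m})$. If no interval has more than $\sqrt m$, then moving $(s,t)$
to the grid changes $\Delta$ by $O(m^{-1/2})$. Hence
$\Prob(\mathcal G^c)\le e^{-cm^{0.2}}$ for large $m$.

Let $m_0$ be the number of sites of type zero. By the inequalities of Markov and
Hoeffding, outside a set of $\tau$ of probability $O(m^{-M})$ we have
\begin{equation}\label{eq:typical}
m_0\ge cm,\qquad\Prob(\mathcal G^c\mid\tau)\le e^{-cm^{0.2}},
\end{equation}
with a smaller $c$. The law of $\tau$ does not depend on $\vartheta$. We fix
such a $\tau$, and all expectations below are conditional on it.

\medskip\noindent\textit{Reduction to small frequencies.} Let $H$ be the number
of sites of type zero with $\chi_i=-1$. By exchangeability, the law of $\chi$
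given $H$ does not depend on $\vartheta$. The characteristic function of $H$ is
\[
\Psi_\vartheta(\xi)=\E\Big(\frac{1+F_\vartheta(\rho)}2
+\frac{1-F_\vartheta(\rho)}2e^{\mathrm i\xi}\Big)^{m_0}.
\]
Since $0\le H\le m$, it suffices by Fourier inversion to show that
$|\Psi_\vartheta-\Psi_{\vartheta'}|=O(m^{-M-1})$ uniformly over one period
centered at $0$. For $|\xi|\ge m^{-0.45}$ both functions are at most
$e^{-cm^{0.1}}$ in modulus, because $F_\vartheta$ and $F_{\vartheta'}$ are
bounded away from $\pm1$. So let $|\xi|\le m^{-0.45}$.

\medskip\noindent\textit{Polynomial approximation.} For $F\in[0,1]$ put
$\Lambda(F)=\log(1+\frac{1-F}2(e^{\mathrm i\xi}-1))$. Each derivative of
$\Lambda$ is $O(|\xi|)$. Moreover $\operatorname{Re}\Lambda\le0$ and
$\Lambda'=-\mathrm i\xi/2+O(\xi^2)$. Thus $z:=m_0\Lambda'(F_0)/m$ satisfies
$|z|=O(m^{-0.45})$ and $|\operatorname{Re}z|=O(m^{-0.9})$. Write
\[
e^{m_0\Lambda(F_\vartheta(\rho))}=Xe^{B},\qquad
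X=e^{m_0\Lambda(F_0)}\prod_{j=1}^me^{zF_1[Y_j]},
\]
where $B=m_0\{\Lambda(F_\vartheta(\rho))-\Lambda(F_0)-\Lambda'(F_0)F_1[\Delta]\}$.
We always have $|X|\le e^{Cm^{0.1}}$. On $\mathcal G$ we have $|X|\le C$ and
$|B|\le Cm|\xi|\|\Delta\|_\infty^2\le Cm^{-1/4}$.

Expand the exponential, $\Lambda$ and $F_\vartheta$ (by \eqref{eq:taylor}), each
to order $\ell_1$. On $\mathcal G$ this gives $e^B=\Pi+O(m^{-M-1})$, where $\Pi$
is a polynomial in the variables $F_r[\Delta,\dots,\Delta]$, $1\le r\le\ell_1$.
It has degree at most $\ell_1^3$ in $\Delta$. Its coefficients are
$O(m^{\ell_1})$ and depend on $\vartheta$ only through $F_0$. Everywhere we have
$|Xe^B|\le1$ and $|\Pi|=O(m^{\ell_1})$, so by \eqref{eq:typical} the event
$\mathcal G^c$ is negligible, and
\begin{equation}\label{eq:XPi}
\Psi_\vartheta(\xi)=\E[X\Pi]+O(m^{-M-1}),\qquad|\E X|\le C .
\end{equation}

\medskip\noindent\textit{Comparison of $\vartheta$ and $\vartheta'$.} Substitute
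$\Delta=m^{-1}\sum_jY_j$ in $\Pi$. Then $\E[X\Pi]$ becomes a linear combination,
with absolute coefficients summing to $O(m^{\ell_1})$, of terms
\begin{equation}\label{eq:term}
\E\Big[\mathsf M\,e^{z\sum_{j\in S}F_1[Y_j]}\Big]\cdot
\Big(e^{m_0\Lambda(F_0)}\prod_{j\notin S}\E e^{zF_1[Y_j]}\Big).
\end{equation}
Here $\mathsf M$ is a product of forms as in \eqref{eq:stats} with at most
$\ell_1^3$ arguments, and $S$ is the set of indices occurring in it. Since
$\vartheta$ and $\vartheta'$ have the same $F_0$, they have the same $z$ and the
same coefficients.

Expand each exponential under an expectation in \eqref{eq:term} to order
$\ell_2$ in $z$. After relabeling the indices, every moment that appears is a
combination of the numbers \eqref{eq:stats}, and so is the same for $\vartheta$
and $\vartheta'$. Each expectation in \eqref{eq:term} therefore changes by
$O(|z|^{\ell_2})$ when $\vartheta$ is replaced by $\vartheta'$.

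The first expectation is bounded, and each $\E e^{zF_1[Y_j]}$ equals $1+o(1)$.
By \eqref{eq:XPi} the factor in parentheses is then bounded, and it changes by a
multiplicative factor $1+O(m|z|^{\ell_2})$. We conclude that
\[
|\Psi_\vartheta(\xi)-\Psi_{\vartheta'}(\xi)|
=O\big(m^{\ell_1+1-0.45\ell_2}\big)+O(m^{-M-1})=O(m^{-M-1}).\qedhere
\]
\end{proof}

\end{document}
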